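# A short proof of variance reduction for antithetic kernel estimators on partial rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lomeli, Rowland, Gretton and Ghahramani showed that antithetic sampling lowers the asymptotic variance of the Monte Carlo estimator of the marginalised Mallows kernel between top-$k$ rankings. We give a short, self-contained proof of their theorem. After one argument of the kernel is averaged out, what remains is a decreasing function of a single count, and the antithetic map reflects this count about its mean. The required negative covariance follows at once. The same proof covers all exhaustive partial rankings and all kernels that decrease strictly with the Kendall distance, and it determines when the improvement is strict.

## 1 Motivation

A kernel on full rankings extends to partial rankings by averaging over their completions. The number of completions can be factorially large, so Lomeli et al. [8] estimate the average by sampling. They pair each sampled completion with the completion farthest from it in Kendall distance. Their main result [8, Theorem 6] states that, for the Mallows kernel and top-$k$ rankings, these antithetic pairs give a lower asymptotic variance than the same number of independent samples.

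The proof in [8] is the only one we know of. It comes after nine lemmas, which develop nearest-point projections onto partial rankings and their interaction with the antithetic map. It constructs a third partial ranking and splits each of two distances into three parts. It then examines the joint law of the six parts and applies a conditional Jensen inequality.

This note provides: (i) a proof that rests on one lemma and needs no projections, no auxiliary ranking and no joint law of two distances; (ii) by the same argument, an extension to rankings with ties in any position and to all kernels that decrease strictly with the Kendall distance. The saving comes from averaging over one argument of the kernel *before* comparing the two sampling schemes.

The ingredients are known. Separating discordant pairs within blocks from those between blocks underlies the closed forms for marginalised Mallows models of Fligner and Verducci [1] and Lebanon and Mao [7]; see also Huang et al. [5]. The covariance step is Chebyshev's inequality for oppositely ordered functions [3], the usual justification for the antithetic variates of Hammersley and Morton [2]. Lomeli et al. apply that inequality to the distance from a fixed completion, though not in the proof of their main theorem. Their Lemmas 3 and 9 contain constant-sum identities corresponding to our Equation (3). The variance expansion, which they also use, is the standard one for $U$-statistics [4]. We prove everything that we need.

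## 2 Definitions

Let $n\ge 2$. We regard $S_n$ as the set of full rankings, that is, total orders, of the items $[n]=\{1,\dots,n\}$. A pair of distinct items is *discordant* for $\sigma,\tau\in S_n$ if the two rankings order it differently. The *Kendall distance* $d(\sigma,\tau)$ counts the discordant pairs.

Throughout, the kernel has the form
$$
K(\sigma,\tau)=\varphi\bigl(d(\sigma,\tau)\bigr),\qquad \varphi:\{0,1,\dots,\tbinom n2\}\to\mathbb R\ \text{ strictly decreasing}.
$$
Examples include:

1. The *Mallows kernel* [6], with $\varphi(t)=e^{-\lambda t}$ and $\lambda>0$. This is the case treated in [8].
2. The *Kendall kernel* [6], with $\varphi(t)=1-2t/\binom n2$.
3. The *polynomial kernel* of degree $m\geq 1$ [9], with $\varphi(t)=\bigl(2-2t/\binom n2\bigr)^m$.

## 3 Partial rankings

**Definition 1 (Exhaustive partial rankings, tied pairs).** An *exhaustive partial ranking* is an ordered partition $\Omega_1\succ\dots\succ\Omega_l$ of $[n]$ into non-empty *blocks*. We identify it with the set $R\subseteq S_n$ of full rankings that list the items of $\Omega_1$ first, then those of $\Omega_2$, and so on. A pair of items is *tied* in $R$ if both lie in one block. A *top-$k$ ranking* consists of $k$ singleton blocks followed by one block containing any remaining items.

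All members of $R$ order an untied pair in the same way. A uniform element of $R$ is obtained by ordering each block uniformly at random, independently of the other blocks.

From now on, $R$ and $R'$ are exhaustive partial rankings, and $T$ and $T'$ are their sets of tied pairs. The *marginalised kernel* $K(R,R')$ is the average of $K$ over $R\times R'$. We shall work with the two one-sided averages
$$
f(\sigma)=\frac1{|R'|}\sum_{\tau\in R'}K(\sigma,\tau)\quad(\sigma\in R),
\qquad
g(\tau)=\frac1{|R|}\sum_{\sigma\in R}K(\sigma,\tau)\quad(\tau\in R').
$$

## 4 Antithetic variates for partial rankings

**Definition 2 (Antithetic map).** For $\sigma\in R$, the ranking $A_R\sigma\in R$ is obtained by reversing the order of $\sigma$ within every block.

Two members of $R$ can disagree only on tied pairs, and $A_R\sigma$ disagrees with $\sigma$ on all of them. It is therefore the unique member of $R$ farthest from $\sigma$, which is how [8] defines the map for top-$k$ rankings. Since $A_R$ is an involution, it preserves $\mathrm{Unif}(R)$.

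**Definition 3 (The two estimators).** Take mutually independent sample pairs $(\sigma_i,\tilde\sigma_i)$, $1\le i\le N$, and $(\tau_j,\tilde\tau_j)$, $1\le j\le M$, with $\sigma_i\sim\mathrm{Unif}(R)$ and $\tau_j\sim\mathrm{Unif}(R')$.

- In the *antithetic case*, $\tilde\sigma_i=A_R\sigma_i$ and $\tilde\tau_j=A_{R'}\tau_j$.
- In the *i.i.d. case*, $\tilde\sigma_i$ and $\tilde\tau_j$ are independent copies of $\sigma_i$ and $\tau_j$.

In both cases the estimator is
$$
\widehat K=\frac1{NM}\sum_{i=1}^N\sum_{j=1}^M H_{ij},\qquad
H_{ij}=\frac{K(\sigma_i,\tau_j)+K(\tilde\sigma_i,\tau_j)+K(\sigma_i,\tilde\tau_j)+K(\tilde\sigma_i,\tilde\tau_j)}4. \tag{1}
$$

Both versions are unbiased for $K(R,R')$. The *asymptotic variance* is the limit of $(N+M)\operatorname{Var}\widehat K$ as $N,M\to\infty$ with $N/(N+M)\to p\in(0,1)$. We also compare the variances without any condition on the ratio of $N$ to $M$.

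### 4.1 Comparison of the variances

The following lemma contains all of the combinatorics.

**Lemma 1.** *Let $\sigma\sim\mathrm{Unif}(R)$. If $T\subseteq T'$, then $f$ is constant. Otherwise,*
$$
\operatorname{Cov}\bigl(f(\sigma),f(A_R\sigma)\bigr)<0 .
$$

*Proof.* For $\sigma\in R$ and $\tau\in R'$, write
$$
d(\sigma,\tau)=u(\sigma)+v(\sigma,\tau),
$$
where $u$ counts the discordant pairs outside $T'$ and $v$ counts those in $T'$. The count $u$ does not depend on $\tau$, because all members of $R'$ agree outside $T'$.

Fix $\sigma$ and draw $\tau\sim\mathrm{Unif}(R')$. Number the items of each block of $R'$ in the order given by $\sigma$. Then $v(\sigma,\tau)$ is the total number of inversions of independent uniform permutations, one for each block, so its law does not depend on $\sigma$. If $V$ has this law, then
$$
f(\sigma)=\mathbb E\,\varphi\bigl(u(\sigma)+V\bigr). \tag{2}
$$
Thus $f$ is a strictly decreasing function of $u$.

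Next, consider the contribution of a pair outside $T'$ to $u(\sigma)+u(A_R\sigma)$. If the pair is in $T$, then $A_R$ reverses it, and it contributes exactly $1$. If it is not in $T$, its order is the same throughout $R$, and so is its contribution. Hence
$$
u(\sigma)+u(A_R\sigma)\quad\text{is constant on }R. \tag{3}
$$

If $T\subseteq T'$, no pair outside $T'$ is tied in $R$, so $u$ and $f$ are constant. Otherwise, take a pair in $T\setminus T'$ and a member of $R$ in which its two items are adjacent. Swapping them stays in $R$ and changes $u$ by one, so $u$ is not constant. For independent $\sigma,\sigma'\sim\mathrm{Unif}(R)$, we have
$$
2\operatorname{Cov}\bigl(f(\sigma),f(A_R\sigma)\bigr)
=\mathbb E\Bigl[\bigl(f(\sigma)-f(\sigma')\bigr)\bigl(f(A_R\sigma)-f(A_R\sigma')\bigr)\Bigr].
$$
By (2) and (3), the product is zero when $u(\sigma)=u(\sigma')$ and negative when $u(\sigma)\ne u(\sigma')$. The second event has positive probability. ∎

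The main result now follows by expanding the variance.

**Theorem 1.** *Let $R,R'$ be exhaustive partial rankings, and let $K$ be a strictly decreasing function of the Kendall distance. The asymptotic variance of the estimator (1) is no larger in the antithetic case than in the i.i.d. case. More precisely:*

1. *If $T\ne T'$, it is strictly smaller. The variance itself is then strictly smaller for all sufficiently large $N$ and $M$, whatever their ratio.*
2. *If $T=T'$, both asymptotic variances are zero.*

*Proof.* In either sampling scheme, put $a=\operatorname{Cov}(H_{11},H_{12})$ and $b=\operatorname{Cov}(H_{11},H_{21})$. The terms $H_{ij}$ and $H_{i'j'}$ are independent when $i\ne i'$ and $j\ne j'$, so
$$
\operatorname{Var}\widehat K=\frac{(M-1)a+(N-1)b+\operatorname{Var}H_{11}}{NM}. \tag{4}
$$
The asymptotic variance is therefore $a/p+b/(1-p)$.

Given $(\sigma_1,\tilde\sigma_1)$, the terms $H_{11}$ and $H_{12}$ are independent, each with mean $\frac12\bigl(f(\sigma_1)+f(\tilde\sigma_1)\bigr)$. Their covariance $a$ is the variance of this conditional mean. The same reasoning applies to $b$, and gives
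$$
\begin{aligned}
2a&=\operatorname{Var}f(\sigma_1)+\operatorname{Cov}\bigl(f(\sigma_1),f(\tilde\sigma_1)\bigr),\\
2b&=\operatorname{Var}g(\tau_1)+\operatorname{Cov}\bigl(g(\tau_1),g(\tilde\tau_1)\bigr).
\end{aligned}
$$
The variance terms are the same in both schemes, and the covariance terms vanish in the i.i.d. case. Now apply Lemma 1 to $f$ and, with $R$ and $R'$ exchanged, to $g$.

If $T=T'$, then $f$ and $g$ are constant, so $a=b=0$ in both schemes.

If $T\ne T'$, at least one of the inclusions $T\subseteq T'$ and $T'\subseteq T$ fails. Antithetic sampling then lowers $a$ and $b$ by amounts $\alpha,\beta\ge0$ that are not both zero, so it strictly lowers the asymptotic variance. By (4), it lowers $NM\operatorname{Var}\widehat K$ by $M\alpha+N\beta+\kappa$, where $\kappa$ does not depend on $N$ or $M$. This quantity is positive once $N$ and $M$ are large enough. ∎

**Remark 1.** Taking $\varphi(t)=e^{-\lambda t}$ and two top-$k$ rankings, possibly of different lengths, gives Theorem 6 of [8]. Count a top-$(n-1)$ ranking as ranking all $n$ items. Then $T\ne T'$ says that the two sets of ranked items differ, which is the condition for strictness given at the end of the proof in [8].

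**Remark 2.** As in that proof, the two arguments of the kernel are sampled independently. A diagonal entry of a Gram matrix instead has $R=R'$ and uses the same $N$ sample pairs twice. Since $f$ is then constant, a term $H_{ij}$ with $i\ne j$ has constant conditional mean given either of its two sample pairs. So $H_{ij}$ and $H_{i'j'}$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. The variance is $O(N^{-2})$ in both schemes, and both asymptotic variances are again zero.

The next example shows that the comparison of the variances themselves needs the hypothesis $T\ne T'$, even for the Mallows kernel and top-$k$ rankings.

**Example 1.** Let $R$ be $1\succ2\succ\{3,4,5\}$, let $R'$ be $2\succ1\succ\{3,4,5\}$, and put $q=e^{-\lambda}$. Then $K(\sigma_1,\tau_1)=q^{1+D}$, where $D$ takes the values $0,1,2,3$ with probabilities $\frac16,\frac13,\frac13,\frac16$. Since $a=b=0$, Equation (4) gives $\operatorname{Var}\widehat K=\operatorname{Var}(H_{11})/(NM)$.

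In the i.i.d. case, the four terms of $H_{11}$ are uncorrelated because $f$ and $g$ are constant. As $q\to0$,
$$
q^{-2}\operatorname{Var}H_{11}=\tfrac14\operatorname{Var}\bigl(q^D\bigr)\longrightarrow\tfrac14\cdot\tfrac16\cdot\tfrac56=\tfrac5{144}.
$$
In the antithetic case, $H_{11}=\frac q2\bigl(q^D+q^{3-D}\bigr)$, and
$$
q^{-2}\operatorname{Var}H_{11}\longrightarrow\tfrac14\cdot\tfrac13\cdot\tfrac23=\tfrac8{144}.
$$
For large $\lambda$, the antithetic estimator therefore has the larger variance for every $N$ and $M$.

## 5 Conclusion

The asymptotic variance of the kernel estimator depends only on the one-sided averages of the kernel. Each of these is a decreasing function of a count that the antithetic map reflects, so the theorem of Lomeli et al. reduces to the classical one-dimensional antithetic argument. The exponential form of the Mallows kernel plays no role, and the guarantee also holds for the Kendall and polynomial kernels. The block structure is used in an essential way. For non-exhaustive partial rankings, the farthest completion need not be uniformly distributed [8, Example 1], and a different coupling would be needed.
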